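\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ri}{ri}
\newcommand{\RK}{\mathcal{R}_{K}}
\newcommand{\UK}{\mathcal{U}_{K}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent\textbf{Proof. }}{\hfill$\square$\par\bigskip}

\begin{document}

\begin{center}
\textbf{QUASI CONE--BOUNDEDNESS OF A SET\\ AND EXACT CANCELLATION RULES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Given a closed convex cone $K$ in a normed
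vector space, we determine all the convex sets that can be cancelled from a
Minkowski sum against every closed convex set with recession cone $K$. In a
separable space, they are the sets on which certain positive functionals, the
quasi-units, are bounded from below. In a lattice, these are the strictly
positive functionals. The resulting class contains the dually cone-bounded sets
of Durea and Stamate and the weakly narrow sets of Grzybowski and
Przybycie\'{n}, and in general it is not covered by their sums. As
applications, we obtain a converse of R\aa dstr\"{o}m's lemma, the exact range
of Robinson's cancellation law in separable spaces, and a larger
R\aa dstr\"{o}m space.}

\section{Introduction and preliminaries}

R\aa dstr\"{o}m's lemma \cite{Rad} states that $A+C\subset B+C$ implies
$A\subset B$ when $B$ is closed and convex and $C$ is nonempty and bounded. It
has been extended to unbounded sets $C$ in two ways. The first replaces
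boundedness by boundedness with respect to a closed convex cone $K$ (see
\cite{BT}, \cite{MP}, \cite{DF}). In this direction, Durea and Stamate
\cite[Proposition 3.1]{DS} showed that it is enough for $C$ to be dually
$K$-bounded, meaning that every positive functional is bounded from below on
$C$. They also proved a converse under a pseudo-hyperbolicity assumption
\cite[Proposition 3.5]{DS}.

The second way starts with Robinson \cite{Rob} (see \cite[Theorem 1.2]{GP}), who
proved that in $\mathbb{R}^{n}$ cancellation holds among all closed convex sets
having the same recession cone $K$. This covers sets, such as the epigraph of a
parabola, which are not dually $K$-bounded. Grzybowski and Przybycie\'{n}
showed that Robinson's law fails for $K=\{0\}$ in every infinite dimensional
Banach space \cite[Theorem 3.11, Remark 3.14]{GP}. They recovered it for
pointed cones under a compactness condition on the directions of $C$ at
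infinity, called narrowness \cite[Theorem 4.7]{GP}.

The objective of this paper is to replace these sufficient conditions by a
necessary and sufficient one. We introduce quasi $K$-boundedness and prove that,
in every normed space and for every closed convex cone $K$, it characterizes the
sets that can be cancelled against all closed convex sets with recession cone
$K$ (Theorem \ref{main}). In separable spaces it has the same form as the
condition of \cite{DS}, but only some of the positive functionals have to be
tested. The restriction on the recession cone of $B$ is satisfied by all the
sets that enter the embedding procedure of \cite{DS}, and some restriction on
$B$ is unavoidable if one wants to go beyond dually $K$-bounded sets (Corollary
\ref{all}).

The paper is organized as follows. The present section ends with the notation
and the standard facts we need. In the second section we define quasi
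$K$-boundedness, reduce it to a linear condition, and compare it with the
notions of \cite{DS} and \cite{GP}. The third section contains the main
cancellation theorem. There we also remove the pseudo-hyperbolicity assumption
from the converse in \cite{DS}, and we describe the sets that can be cancelled
against all dually $K$-bounded sets. The fourth section gives applications,
first to the lemmas of R\aa dstr\"{o}m and Robinson and then to embeddings. A
few remarks close the paper.

\bigskip

Throughout, $X$ is a real normed vector space with dual $X^{\ast}$, and $D_{X}$,
$D_{X^{\ast}}$ are the closed unit balls. The cone $K\subset X$ is closed and
convex, but need not be pointed, and
$K^{+}=\{f\in X^{\ast}\mid f(k)\geq0,\ \forall k\in K\}$. The letters $A,B,C$
always denote nonempty subsets of $X$. As in \cite{DS}, we write
$\tilde{A}=\cl\conv(A+K)$ and $m_{A}(f)=\inf f(A)$. We also put
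\[
P_{A}=\{f\in K^{+}\mid m_{A}(f)>-\infty\}.
\]
The function $m_{A}$ is superadditive, positively homogeneous and upper
semicontinuous, and it coincides with $m_{\tilde{A}}$ on $K^{+}$. Thus $P_{A}$ is
a convex cone. Moreover, $m_{A+B}=m_{A}+m_{B}$, so $P_{A+B}=P_{A}\cap P_{B}$. The
set $A$ is $K$-bounded if $A\subset rD_{X}+K$ for some $r\geq0$, and dually
$K$-bounded if $P_{A}=K^{+}$. The separation theorem gives
\begin{equation}
\begin{aligned}
\tilde{A}&=\{x\in X\mid f(x)\geq m_{A}(f),\ \forall f\in P_{A}\},\\
\rec\tilde{A}&=\{x\in X\mid f(x)\geq0,\ \forall f\in P_{A}\},
\end{aligned}
\label{sep}
\end{equation}
where $\rec$ denotes the recession cone.

We say that a set $W\subset K^{+}$ \emph{determines} $K$ if for every
$x\in X\setminus K$ there is $g\in W$ with $g(x)<0$. For instance,
$K^{+}\cap D_{X^{\ast}}$ determines $K$. Let
\[
\RK=\{A\subset X\mid A\neq\emptyset,\ \rec\tilde{A}=K\}.
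\]
By (\ref{sep}), $A\in\RK$ if and only if $P_{A}$ determines $K$. In particular,
$\RK$ contains every dually $K$-bounded set.

We use the Mazur--Orlicz theorem \cite{MO} in the following form: if
$p:X\rightarrow\mathbb{R}$ is sublinear and $S\subset X$ is nonempty and convex,
then there is a linear functional $\ell\leq p$ with $\inf\ell(S)=\inf p(S)$.

\section{Quasi cone-boundedness}

The idea is to require lower boundedness of a positive functional only after
adding to it a penalty that vanishes exactly on $-K$. We start with two lemmas
about such penalties.

A \emph{$K$-gauge} is a continuous sublinear function $q:X\rightarrow[0,\infty)$
that vanishes on $-K$. It is \emph{exact} if $q(x)>0$ for all $x\notin-K$. The set
\[
\partial q=\{g\in X^{\ast}\mid g\leq q\}
\]
is a bounded, convex, $w^{\ast}$-closed subset of $K^{+}$ containing $0$. By the
Hahn--Banach theorem, $q(x)=\max_{g\in\partial q}g(x)$, so $q$ is exact if and
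only if $\partial q$ determines $K$. Conversely, every bounded set
$W\subset K^{+}$ containing $0$ defines the $K$-gauge
\[
q_{W}(x)=\sup_{g\in W}g(x),
\]
which is exact if and only if $W$ determines $K$. If $W$ is also convex and
$w^{\ast}$-closed, then $\partial q_{W}=W$. Finally, we call a set $B$
\emph{$q$-bounded} if $\sup_{b\in B}q(-b)<\infty$.

\begin{lm}
\label{lin}Let $q$ be a $K$-gauge and $f\in K^{+}$. Then $f+q$ is bounded from
below on $\conv C$ if and only if $f+g\in P_{C}$ for some $g\in\partial q$.
\end{lm}

\begin{pf}
If $g\in\partial q$, then $f+q\geq f+g\geq m_{C}(f+g)$ on $\conv C$, which proves
one implication. For the other, the Mazur--Orlicz theorem gives a linear
$\ell\leq f+q$ that is bounded from below on $C$. The functional $g=\ell-f$ is
majorized by $q$, so it is continuous and belongs to $\partial q$.
\end{pf}

\begin{lm}
\label{rk}A set $B$ belongs to $\RK$ if and only if it is $q$-bounded for some
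exact $K$-gauge $q$.
\end{lm}

\begin{pf}
If $B$ is $q$-bounded, then $\partial q\subset P_{B}$, because $g(b)\geq-q(-b)$
for $g\in\partial q$. Hence $P_{B}$ determines $K$ when $q$ is exact. Conversely,
let $B\in\RK$ and
\[
W=\{g\in K^{+}\cap D_{X^{\ast}}\mid m_{B}(g)\geq-1\}.
\]
Every element of $P_{B}$ has a positive multiple in $W$, so $q_{W}$ is exact.
Moreover, $q_{W}(-b)\leq1$ for all $b\in B$.
\end{pf}

\begin{df}
A set $C$ is called quasi $K$-bounded if $f+q$ is bounded from below on
$\conv C$ for every $f\in K^{+}$ and every exact $K$-gauge $q$.
\end{df}

Since gauges are nonnegative, every dually $K$-bounded set is quasi $K$-bounded.
By Lemma \ref{lin}, quasi $K$-boundedness depends only on the cone $P_{C}$. We
next identify the functionals that this cone has to contain. For $h\in K^{+}$,
write $[0,h]=K^{+}\cap(h-K^{+})$.

\begin{df}
A functional $h\in K^{+}$ is called a quasi-unit if $[0,h]$ determines $K$. The
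set of all quasi-units is denoted by $\UK$.
\end{df}

This is a weak$^{\ast}$ variant of the classical notion of a quasi-interior point
of a cone (see \cite[Chapter V]{Sch}). Note that $\UK+K^{+}\subset\UK$ and that
$t\,\UK=\UK$ for $t>0$. The next lemma produces quasi-units by the series
argument that is commonly used to construct strictly positive functionals (see
\cite{KR}).

\begin{lm}
\label{series}Let $q$ be an exact $K$-gauge and let $Z$ be a separable subspace
of $X$. There is $h\in\partial q$ such that for every $z\in Z\setminus K$ some
$g\in[0,h]$ satisfies $g(z)<0$. This $h$ is strictly positive on
$(Z\cap K)\setminus(-K)$, and it is a quasi-unit if $Z=X$.
\end{lm}

\begin{pf}
The open sets $\{x\mid g(x)<0\}$, $g\in\partial q$, cover the separable metric
space $Z\setminus K$. Choose a sequence $(g_{n})_{n\geq1}\subset\partial q$ that
gives a subcover, and put $h=\sum_{n\geq1}2^{-n}g_{n}$. The series converges in
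$X^{\ast}$, we have $h\leq q$, and $2^{-n}g_{n}\in[0,h]$ for all $n$. This proves
the first assertion. If $u\in(Z\cap K)\setminus(-K)$, we apply it to $z=-u$ and
obtain $h(u)\geq g(u)>0$.
\end{pf}

The following result is the key step of the paper.

\begin{thm}
\label{linear}If $C$ is quasi $K$-bounded, then every quasi-unit is bounded from
below on $C$. If $X$ is separable, the converse holds as well.
\end{thm}

\begin{pf}
Let $C$ be quasi $K$-bounded and $h\in\UK$. Suppose that there are $c_{n}\in C$
with $h(c_{n})\leq-n$ for all $n\geq1$. We claim that
\[
W=\{g\in K^{+}\cap D_{X^{\ast}}\mid g(c_{n})\leq1,\ \forall n\geq1\}
\]
determines $K$.

The set $V=[0,h]\cap D_{X^{\ast}}$ is convex and $w^{\ast}$-closed. It contains a
positive multiple of each element of $[0,h]$, so it determines $K$. Thus, for
every $\eps>0$, $\eps q_{V}$ is an exact $K$-gauge with
$\partial(\eps q_{V})=\eps V$. Fix $x\notin K$. Choose $f\in[0,h]$ with $f(x)<0$,
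and then $\eps>0$ such that
\begin{equation}
f(x)+\eps(\Vert h\Vert+1)\Vert x\Vert<0. \label{small}
\end{equation}
Lemma \ref{lin}, applied to $h-f\in K^{+}$ and to $\eps q_{V}$, gives $v\in V$
such that $\ell=h-f+\eps v\in P_{C}$. Consider
\[
g=f+\eps(h-v)=(1+\eps)h-\ell.
\]
The first expression shows that $g\in K^{+}$ and, by (\ref{small}), that
$g(x)<0$. The second shows that $g(c_{n})\leq-m_{C}(\ell)<\infty$ for all $n$.
Hence a positive multiple of $g$ lies in $W$, and the claim is proved.

It follows that $q_{W}$ is an exact $K$-gauge. But
$h(c_{n})+q_{W}(c_{n})\leq1-n$ for all $n$, which contradicts the quasi
$K$-boundedness of $C$. Therefore $\UK\subset P_{C}$.

Now let $X$ be separable and $\UK\subset P_{C}$. Take $f\in K^{+}$ and an exact
$K$-gauge $q$. By Lemma \ref{series} there is $h\in\partial q\cap\UK$. Then
$f+h\in\UK\subset P_{C}$, and Lemma \ref{lin} applies.
\end{pf}

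In two basic situations the quasi-units are easy to describe.

\begin{pr}
\label{units}(i) If $K$ is a linear subspace, then $\UK=K^{+}$.

(ii) If $X$ is a normed vector lattice with positive cone $K$, then $\UK$
consists of the strictly positive functionals, that is, of those $h\in X^{\ast}$
with $h>0$ on $K\setminus\{0\}$.
\end{pr}

\begin{pf}
(i) Here $K^{+}$ is a linear subspace, so $[0,h]=K^{+}$ for all $h\in K^{+}$.

(ii) If $h\in\UK$ and $u\in K\setminus\{0\}$, then $-u\notin K$, so
$h(u)\geq g(u)>0$ for some $g\in[0,h]$. Conversely, if $h$ is strictly positive,
then $q(x)=h(x^{+})$ is an exact $K$-gauge. Since $q=h$ on $K$, we have
$\partial q\subset[0,h]$. Hence $[0,h]$ determines $K$.
\end{pf}

\begin{rmk}
\label{nonsep}Separability cannot be dropped from the second part of Theorem
\ref{linear}. If $\Gamma$ is uncountable, the lattice $X=\ell^{2}(\Gamma)$ has no
strictly positive functional. So $\UK=\emptyset$, while $C=X$ is not quasi
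$K$-bounded.
\end{rmk}

We turn to the comparison with the earlier notions. In a Banach space, the new
class is strictly larger than that of \cite{DS} except for two kinds of cones.

\begin{pr}
\label{strict}Let $X$ be a Banach space. The following assertions are equivalent:

(i) every quasi $K$-bounded set is dually $K$-bounded;

(ii) $K$ is a linear subspace or a half-space.
\end{pr}

\begin{pf}
Under (ii), every nonzero element of $K^{+}$ is a quasi-unit, and (i) follows
from Theorem \ref{linear}.

Suppose that (ii) fails, and put $L=K\cap-K$. We first show that the boundary of
$K$ is not contained in $L$. Otherwise, $K\setminus L$ would be a nonempty,
relatively open and closed subset of $X\setminus L$. It is a proper subset, since
$-k\notin K$ for $k\in K\setminus L$. So $X\setminus L$ would be disconnected.
This forces $L$ to have codimension one, and then $K$ is a half-space, a
contradiction.

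By the Bishop--Phelps theorem \cite{BP}, the support points of a closed convex
subset of a Banach space are dense in its boundary. As $L$ is closed, there are
$k\in K\setminus L$ and $f\in K^{+}\setminus\{0\}$ with $f(k)=0$. Choose $u$ with
$f(u)=1$ and let
\[
C=\{n^{2}k-nu\mid n\geq1\}.
\]
Then $f\notin P_{C}$, while $P_{C}$ contains every element of $K^{+}$ that is
strictly positive at $k$. For each exact $K$-gauge $q$ there is $g\in\partial q$
with $g(k)=q(k)>0$, and so $g+K^{+}\subset P_{C}$. By Lemma \ref{lin}, $C$ is
quasi $K$-bounded. Thus (i) fails.
\end{pf}

The assumption of the next result holds when $C$ is weakly narrow in the sense
of \cite[Definition 4.5]{GP} and its weak asymptotic cone is contained in $K$.
These are the hypotheses of \cite[Theorem 4.7]{GP} for the weak topology.

\begin{pr}
\label{narrow}Let $K$ be pointed. Suppose that every sequence $(c_{n})\subset C$
with $\Vert c_{n}\Vert\rightarrow\infty$ has a subsequence along which
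$c_{n}/\Vert c_{n}\Vert$ converges weakly to an element of $K\setminus\{0\}$.
Then $C$ is quasi $K$-bounded. Moreover, $P_{C}$ contains every $\ell\in X^{\ast}$
that is strictly positive on $K\setminus\{0\}$.
\end{pr}

\begin{pf}
Let $Z$ be a closed subspace and let $\ell\in X^{\ast}$ be strictly positive on
$(Z\cap K)\setminus\{0\}$. Then $\ell$ is bounded from below on $C\cap Z$. Indeed,
if $c_{n}\in C\cap Z$ and $\ell(c_{n})\rightarrow-\infty$, then
$\Vert c_{n}\Vert\rightarrow\infty$, and the assumption gives
$u\in(Z\cap K)\setminus\{0\}$ with $\ell(u)\leq0$. The choice $Z=X$ proves the last
assertion.

Suppose that $f+q$ is unbounded from below on $\conv C$, where $f\in K^{+}$ and
$q$ is an exact $K$-gauge. Then it is unbounded from below on $\conv C_{0}$ for
some countable $C_{0}\subset C$. Let $Z$ be the closed linear span of $C_{0}$,
and take $h\in\partial q$ from Lemma \ref{series}. By the first paragraph, $f+h$
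is bounded from below on $C_{0}$, hence on $\conv C_{0}$. This contradicts
$f+h\leq f+q$.
\end{pf}

The next example shows that the two earlier classes, even taken together, do not
account for all quasi $K$-bounded sets. It also shows that, outside lattices,
Theorem \ref{linear} may become false if quasi-units are replaced by strictly
positive functionals.

\begin{examp}
\label{lorentz}Let $Y$ be a separable nonreflexive Banach space whose dual norm is
strictly convex. One can take $c_{0}$ with the equivalent norm whose dual norm is
$\Vert\cdot\Vert_{1}+\Vert\cdot\Vert_{2}$. In $X=\mathbb{R}\times Y$ consider
\[
K=\{(t,y)\mid t\geq\Vert y\Vert\},\qquad
C=\{(\Vert y\Vert-\sqrt{\Vert y\Vert},\,y)\mid y\in Y\}.
\]
Then $K^{+}=\{(s,\varphi)\mid s\geq\Vert\varphi\Vert\}$, and on this cone
\[
m_{C}(s,\varphi)=\inf_{r\geq0}\left((s-\Vert\varphi\Vert)r-s\sqrt{r}\right).
\]
This value is finite if $s>\Vert\varphi\Vert$, and it is $-\infty$ if
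$s=\Vert\varphi\Vert>0$.

Let $h=(\Vert\varphi\Vert,\varphi)$, and suppose that
$h=(s_{1},\varphi_{1})+(s_{2},\varphi_{2})$ with both terms in $K^{+}$. Then
$\Vert\varphi\Vert\leq\Vert\varphi_{1}\Vert+\Vert\varphi_{2}\Vert\leq
s_{1}+s_{2}=\Vert\varphi\Vert$, and strict convexity shows that both terms are
nonnegative multiples of $h$. So $[0,h]$ does not determine $K$. Consequently,
every quasi-unit $(s,\varphi)$ satisfies $s>\Vert\varphi\Vert$, and $C$ is quasi
$K$-bounded by Theorem \ref{linear}.

Since $Y$ is not reflexive, James' theorem \cite{Jam} gives $\varphi\in Y^{\ast}$
of norm one that does not attain its norm. The functional $(1,\varphi)$ is
strictly positive on $K\setminus\{0\}$ and is not bounded from below on $C$. On
the other hand, it is bounded from below on $\widetilde{N+E}$ whenever $N$
satisfies the assumption of Proposition \ref{narrow} and $E$ is dually
$K$-bounded. Hence $C$ is not contained in any set of this form.
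\end{examp}

\section{Cancellation rules for quasi cone-bounded sets}

We work with the convexified form of the cancellation rule, as in
\cite[Proposition 3.5]{DS}. We say that $C$ \emph{can be cancelled against} $B$
if, for every $A$,
\[
A+C\subset\cl\conv(B+C+K)\quad\Longrightarrow\quad A\subset\cl\conv(B+K).
\]
It is enough to check this for singletons $A$. The first step is the usual
passage to support functions (see \cite{Hor} and the proof of
\cite[Proposition 3.4]{DS}).

\begin{lm}
\label{scalar}For $x\in X$, one has $x+C\subset\widetilde{B+C}$ if and only if
$f(x)\geq m_{B}(f)$ for all $f\in P_{B}\cap P_{C}$.
\end{lm}

\begin{pf}
By (\ref{sep}), the inclusion means that $f(x)+m_{C}(f)\geq m_{B}(f)+m_{C}(f)$
for all $f\in P_{B+C}=P_{B}\cap P_{C}$. For these $f$, the number $m_{C}(f)$ is
finite.
\end{pf}

Every $K$-gauge, exact or not, gives a necessary and sufficient condition for
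cancellation against the sets that it bounds.

\begin{pr}
\label{gauge}Let $q$ be a $K$-gauge. The following assertions are equivalent:

(i) $C$ can be cancelled against every $q$-bounded set;

(ii) $f+\eps q$ is bounded from below on $\conv C$ for all $f\in K^{+}$ and
$\eps>0$.
\end{pr}

\begin{pf}
Assume (ii). Let $q(-b)\leq M$ for all $b\in B$, and let
$x+C\subset\widetilde{B+C}$. Fix $f\in P_{B}$ and $\eps>0$. By Lemma \ref{lin}
there is $g\in K^{+}$ with $g\leq\eps q$ and $f+g\in P_{C}$. Since
$m_{B}(g)\geq-\eps M$, we also have $f+g\in P_{B}$. Lemma \ref{scalar} yields
\[
f(x)+\eps q(x)\geq(f+g)(x)\geq m_{B}(f+g)\geq m_{B}(f)-\eps M.
\]
As $\eps$ is arbitrary, $f(x)\geq m_{B}(f)$. By (\ref{sep}), $x\in\tilde{B}$.

Assume that (ii) fails for some $f$ and $\eps$. Choose $c_{n}\in\conv C$ with
$f(c_{n})+\eps q(c_{n})\leq-n$ for all $n\geq1$. The numbers $t_{n}=-f(c_{n})$
satisfy $t_{n}\geq n$ and $t_{n}\geq\eps q(c_{n})$. Hence
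\[
B=\{-c_{n}/t_{n}\mid n\geq1\}
\]
is $q$-bounded. Also $f=1$ on $B$, so $0\notin\tilde{B}$. For every $g\in P_{C}$
and every $n$,
\[
m_{B}(g)\leq-\frac{g(c_{n})}{t_{n}}\leq-\frac{m_{C}(g)}{t_{n}},
\]
and letting $n\rightarrow\infty$ gives $m_{B}(g)\leq0$. By Lemma \ref{scalar},
$\{0\}+C\subset\widetilde{B+C}$. Thus (i) fails.
\end{pf}

We can now prove the main result.

\begin{thm}
\label{main}Let $X$ be a normed vector space, $K\subset X$ a closed convex cone,
and $C\subset X$ a nonempty set. Consider the following assertions:

(i) $C$ can be cancelled against every $B\in\RK$;

(ii) for all $A,B\in\RK$, the equality $\widetilde{A+C}=\widetilde{B+C}$ implies
$\tilde{A}=\tilde{B}$;

(iii) $C$ is quasi $K$-bounded;

(iv) every quasi-unit is bounded from below on $C$.

Then (i)$\Leftrightarrow$(ii)$\Leftrightarrow$(iii)$\Rightarrow$(iv). If $X$ is
separable, all four assertions are equivalent. Moreover, (i) implies that
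$B+C\in\RK$ for every $B\in\RK$.
\end{thm}

\begin{pf}
Positive multiples of exact $K$-gauges are exact. Hence
(i)$\Leftrightarrow$(iii) follows from Lemma \ref{rk} and Proposition
\ref{gauge}. The relation between (iii) and (iv) is Theorem \ref{linear}.

Applying (i) to both inclusions gives (ii). Conversely, assume (ii), and let
$B\in\RK$ and $x+C\subset\widetilde{B+C}$. The set $A=B\cup\{x\}$ satisfies
$P_{A}=P_{B}$, so $A\in\RK$. Since $\widetilde{A+C}=\widetilde{B+C}$, we get
$x\in\tilde{A}=\tilde{B}$.

Finally, assume (i), and take $B\in\RK$, $b\in B$ and
$u\in\rec\widetilde{B+C}$. For all $t\geq0$ we have
$b+tu+C\subset\widetilde{B+C}$, whence $b+tu\in\tilde{B}$. So
$u\in\rec\tilde{B}=K$. The inclusion $K\subset\rec\widetilde{B+C}$ always holds.
\end{pf}

For a convex set $C$, neither the convex hulls nor the closure of the sum play
any role. The enlargement used below also appears in \cite[Lemma 4.8]{GP}.

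\begin{cor}
\label{plain}A nonempty convex set $C$ is quasi $K$-bounded if and only if
\[
A+C\subset B+C\quad\Longrightarrow\quad A\subset B
\]
for all $A$ and all closed convex $B$ with $\rec B=K$.
\end{cor}

\begin{pf}
For such $B$ we have $\tilde{B}=B$, so Theorem \ref{main} proves the implication
when $C$ is quasi $K$-bounded. If $C$ is not, there are $B_{0}\in\RK$ and
$x\notin\tilde{B}_{0}$ with
$x+C\subset\widetilde{B_{0}+C}=\cl(\tilde{B}_{0}+C)$. Take $\delta>0$ smaller than
the distance from $x$ to $\tilde{B}_{0}$, and put
$B=\cl(\tilde{B}_{0}+\delta D_{X})$. Then $\tilde{B}=B$ and $P_{B}=P_{B_{0}}$, so
$\rec B=K$. Moreover, $x+C\subset B+C$ and $x\notin B$.
\end{pf}

Two particular gauges connect these results with \cite{DS}. The first one is
$q=0$, for which every set is $q$-bounded. In this case, Proposition
\ref{gauge} contains \cite[Proposition 3.1]{DS} and removes the
pseudo-hyperbolicity assumption from \cite[Proposition 3.5]{DS}.

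\begin{cor}
\label{all}A set $C$ can be cancelled against every nonempty set if and only if
it is dually $K$-bounded.
\end{cor}

The second one is the distance to $-K$. Together with a category argument, it
settles the case in which $B$ runs through the class studied in \cite{DS}.

\begin{thm}
\label{dual}The following assertions are equivalent:

(i) $C$ can be cancelled against every dually $K$-bounded set;

(ii) $C$ can be cancelled against every $K$-bounded set;

(iii) for all $f\in K^{+}$ and $\eps>0$ there is $g\in K^{+}$ with
$\Vert g\Vert\leq\eps$ and $f+g\in P_{C}$.
\end{thm}

\begin{pf}
Every $K$-bounded set is dually $K$-bounded, so (i) implies (ii). Let $q=q_{W}$,
where $W=K^{+}\cap D_{X^{\ast}}$. By \cite[Lemma 2.1]{DS}, $q(-x)$ is the
distance from $x$ to $K$. Hence the $q$-bounded sets are the $K$-bounded ones,
and (ii)$\Leftrightarrow$(iii) follows from Proposition \ref{gauge} and Lemma
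\ref{lin}.

Assume (iii), and let $B$ be dually $K$-bounded. With the norm distance, $K^{+}$
is a complete metric space. It is the union of the closed sets
$\{g\in K^{+}\mid m_{B}(g)\geq-n\}$, $n\geq1$. By Baire's theorem, there are
$g_{0}\in K^{+}$ and $r,M>0$ such that
\[
m_{B}(g_{0}+g)\geq-M,\quad\forall g\in K^{+}\cap rD_{X^{\ast}}.
\]
Let $x+C\subset\widetilde{B+C}$, $f\in K^{+}$ and $t>0$. Applying (iii) to
$f+tg_{0}$ with $\eps=tr$, we find $g\in K^{+}\cap rD_{X^{\ast}}$ such that
$f+t(g_{0}+g)\in P_{C}$. As $P_{B}=K^{+}$, Lemma \ref{scalar} gives
\[
f(x)+t(\Vert g_{0}\Vert+r)\Vert x\Vert\geq m_{B}(f+t(g_{0}+g))\geq m_{B}(f)-tM.
\]
Letting $t\rightarrow0$ and using (\ref{sep}), we obtain $x\in\tilde{B}$.
\end{pf}

\begin{examp}
The class described in Theorem \ref{dual} contains the quasi $K$-bounded sets, by
(i), and is contained in $\RK$, by (iii). Both inclusions can be strict. Let
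$K=\{0\}$, so that (iii) means that $P_{C}$ is norm dense in $X^{\ast}$, and let
$C=\{\pm ne_{n}\mid n\geq1\}$, where $e_{n}$ are the unit vectors. Then $P_{C}$
consists of the sequences $(f_{n})\in X^{\ast}$ with $\sup_{n}n|f_{n}|<\infty$. For
$X=\ell^{2}$, this is a dense proper subspace of $X^{\ast}=\UK$. So (iii) holds,
but $C$ is not quasi $K$-bounded. For $X=\ell^{1}$, the cone $P_{C}$ determines
$K$ and lies in $c_{0}$. So $C\in\RK$, but (iii) fails.
\end{examp}

\section{Applications}

We first use the necessity part of Theorem \ref{main} to locate the limits of the
classical cancellation laws. We then use the sufficiency part to enlarge the
R\aa dstr\"{o}m space of \cite{DS}.

\subsection{Application to the lemmas of R\aa dstr\"{o}m and Robinson}

Every infinite dimensional Banach space contains a closed convex set without
half-lines that cannot be cancelled against some other such set
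\cite[Remark 3.14]{GP}. In fact, cancellation fails for \emph{every} unbounded
convex set.

\begin{cor}
Let $C$ be a nonempty convex subset of an arbitrary normed vector space. The
implication $A+C\subset B+C\Rightarrow A\subset B$ holds for all $A$ and all
closed convex $B$ containing no half-line if and only if $C$ is bounded.
\end{cor}

\begin{pf}
Take $K=\{0\}$. By Corollary \ref{plain}, the stated property is the quasi
$K$-boundedness of $C$, and bounded sets have it. Conversely, by Theorem
\ref{linear} and Proposition \ref{units} (i), it implies that every
$f\in X^{\ast}$ is bounded on $C$. Then $C$ is bounded, by the uniform
boundedness principle.
\end{pf}

Corollary \ref{plain}, Theorem \ref{linear} and Proposition \ref{units} (ii) also
give the following form of Robinson's lemma. It applies to $c_{0}$, $C[0,1]$,
$\ell^{p}$ and $L^{p}[0,1]$, where $1\leq p<\infty$.

\begin{cor}
Let $X$ be a separable normed vector lattice with positive cone $K$, and let $C$
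be nonempty and convex. The implication $A+C\subset B+C\Rightarrow A\subset B$
holds for all $A$ and all closed convex $B$ with $\rec B=K$ if and only if every
strictly positive functional in $X^{\ast}$ is bounded from below on $C$.
\end{cor}

Next we find the cones for which Robinson's law needs no additional assumption.
The failure of (i) and (ii) below for $K=\{0\}$ in infinite dimensional Banach
spaces is due to Grzybowski and Przybycie\'{n} \cite[Theorem 3.11, Remark
3.14]{GP}. Like theirs, our construction uses two sequences whose sum runs along
a ray.

\begin{pr}
\label{rob}Let $X$ be separable. The following assertions are equivalent:

(i) every $C\in\RK$ can be cancelled against every $B\in\RK$;

(ii) $B+C\in\RK$ for all $B,C\in\RK$;

(iii) $K\cap-K$ has finite codimension in $X$.
\end{pr}

\begin{pf}
Assume (iii). Then $K^{+}$ is finite dimensional. By the bipolar theorem, a convex
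subcone of $K^{+}$ that determines $K$ is dense in $K^{+}$, so it contains the
relative interior $\ri K^{+}$. This applies to $P_{C}$ for $C\in\RK$, and to the
cone generated by $\partial q$ for an exact $K$-gauge $q$. Hence there is
$g\in\partial q\cap\ri K^{+}$, and $f+g\in\ri K^{+}\subset P_{C}$ for all
$f\in K^{+}$. Lemma \ref{lin} and Theorem \ref{main} give (i). The implication
(i)$\Rightarrow$(ii) is the last part of Theorem \ref{main}.

Suppose that (iii) fails. As in the proof of Lemma \ref{series}, choose a
sequence $(g_{n})\subset K^{+}\cap D_{X^{\ast}}$ that determines $K$. Let $E_{n}$
be the linear span of $g_{1},\dots,g_{n}$, and let $E=\bigcup_{n}E_{n}$. Since
$\bigcap_{n}\ker g_{n}=K\cap-K$, the space $E$ is infinite dimensional.

We claim that $K^{+}\not\subset E$. The bounded operator
$T:\ell^{1}\rightarrow X^{\ast}$, $T\lambda=\sum_{n}\lambda_{n}g_{n}$, takes its
values in $K^{+}-K^{+}$. If $K^{+}\subset E$, then $\ell^{1}$ is the union of the
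closed subspaces $T^{-1}(E_{n})$. By Baire's theorem, one of them is $\ell^{1}$.
Then $E=E_{n}$ for some $n$, a contradiction.

Take $f\in K^{+}\setminus E$ and $u\notin K$. As $f\notin E_{n}$, there is
$c_{n}\in X$ with $g_{1}(c_{n})=\dots=g_{n}(c_{n})=0$ and $f(c_{n})=-n^{2}$. Put
\[
C=\{c_{n}\mid n\geq1\},\qquad B=\{nu-c_{n}\mid n\geq1\}.
\]
Every $g_{i}$ belongs to $P_{C}$, so $C\in\RK$. For $\eps>0$ and $n\geq i$,
\[
(g_{i}+\eps f)(nu-c_{n})=n(g_{i}+\eps f)(u)+\eps n^{2}.
\]
Thus $P_{B}$ contains all the functionals $g_{i}+\eps f$. They determine $K$, so
$B\in\RK$. However, $nu\in B+C$ for all $n$, and (\ref{sep}) gives
$u\in\rec\widetilde{B+C}$. Hence (ii) fails.
\end{pf}

\subsection{Embedding results}

Consider the family
\[
\mathcal{Q}_{K}(X)=\{\tilde{A}\mid A\text{ is quasi }K\text{-bounded}\},
\]
with the operations $\tilde{A}\oplus\tilde{B}=\widetilde{A+B}$ and
$\lambda\odot\tilde{A}=\widetilde{\lambda A}$, $\lambda\geq0$, used in \cite{DS}.
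As there, $\mathcal{G}_{K^{+}}(X)$ denotes the R\aa dstr\"{o}m space of the dually
$K$-bounded sets.

\begin{pr}
(i) The family $\mathcal{Q}_{K}(X)$ is stable under $\oplus$ and $\odot$, and it
embeds as a convex cone in a vector space $\mathcal{G}_{\mathcal{Q}}(X)$.

(ii) The space $\mathcal{G}_{K^{+}}(X)$ is canonically a linear subspace of
$\mathcal{G}_{\mathcal{Q}}(X)$. This subspace is proper if $X$ is a Banach space
and $K$ is neither a linear subspace nor a half-space.
\end{pr}

\begin{pf}
(i) Let $C_{1},C_{2}$ be quasi $K$-bounded, let $B\in\RK$, and suppose that
$A+C_{1}+C_{2}\subset\cl\conv(B+C_{1}+C_{2}+K)$. By Theorem \ref{main},
$B+C_{1}\in\RK$. So we may cancel first $C_{2}$ and then $C_{1}$, which gives
$A\subset\tilde{B}$. By the same theorem, $C_{1}+C_{2}$ is quasi $K$-bounded.
Stability under $\odot$ follows from $P_{\lambda A}\supset P_{A}$.

By (\ref{sep}), the map $\tilde{A}\mapsto m_{A}|_{K^{+}}$ is injective. It turns
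$\oplus$ and $\odot$ into pointwise operations, so the commutative, associative
and distributive laws hold, and $K$ is the neutral element. The last part of
Theorem \ref{main}, with $B=\{0\}$, gives $\mathcal{Q}_{K}(X)\subset\RK$. Hence
assertion (ii) of that theorem gives the cancellation law in
$\mathcal{Q}_{K}(X)$.

R\aa dstr\"{o}m's construction \cite[Theorem 1]{Rad} now applies. The space
$\mathcal{G}_{\mathcal{Q}}(X)$ consists of the classes
$\langle\tilde{A},\tilde{B}\rangle$ of pairs from $\mathcal{Q}_{K}(X)$, where
$\langle\tilde{A},\tilde{B}\rangle=\langle\tilde{C},\tilde{D}\rangle$ means
$\tilde{A}\oplus\tilde{D}=\tilde{B}\oplus\tilde{C}$. The embedding is
$\tilde{A}\mapsto\langle\tilde{A},K\rangle$.

(ii) The two spaces are defined by the same relation and the same operations,
which proves the first assertion. If
$\langle\tilde{C},K\rangle=\langle\tilde{A},\tilde{B}\rangle$ with $A,B$ dually
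$K$-bounded, then $\widetilde{B+C}=\tilde{A}$, so $P_{C}\supset P_{A}=K^{+}$. The
second assertion therefore follows from Proposition \ref{strict}.
\end{pf}

For $X=\mathbb{R}^{n}$, Proposition \ref{rob} shows that
$\mathcal{G}_{\mathcal{Q}}(X)$ is Robinson's space (see \cite[Theorem 1.1]{GU}).
The seminorms used in \cite{DS} are indexed by the whole of $K^{+}$, where $m_{A}$
may now be infinite. In the separable case the quasi-units take their place.

\begin{pr}
Let $X$ be separable. The seminorms
\[
p_{h}(\langle\tilde{A},\tilde{B}\rangle)=|m_{A}(h)-m_{B}(h)|,\qquad h\in\UK,
\]
define a Hausdorff locally convex topology on $\mathcal{G}_{\mathcal{Q}}(X)$, in
which the ordering cone
$\{\langle\tilde{A},\tilde{B}\rangle\mid\tilde{A}\subset\tilde{B}\}$ is closed.
\end{pr}

\begin{pf}
By Theorem \ref{linear}, for every $h\in\UK$ the map
$\langle\tilde{A},\tilde{B}\rangle\mapsto m_{A}(h)-m_{B}(h)$ is a well defined
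linear functional. Both conclusions follow once we show that, for quasi
$K$-bounded sets, $\tilde{A}\subset\tilde{B}$ holds if and only if
$m_{A}\geq m_{B}$ on $\UK$. The inclusion clearly implies the inequality. For the
converse, fix $h\in\UK$, which exists by Lemma \ref{series}. For $a\in A$,
$f\in P_{B}$ and $t>0$ we have $f+th\in\UK$, so
\[
f(a)+th(a)\geq m_{A}(f+th)\geq m_{B}(f+th)\geq m_{B}(f)+tm_{B}(h).
\]
Since $m_{B}(h)$ is finite, letting $t\rightarrow0$ gives $f(a)\geq m_{B}(f)$. By
(\ref{sep}), $A\subset\tilde{B}$, whence $\tilde{A}\subset\tilde{B}$.
\end{pf}

\section{Concluding remarks}

The condition needed to cancel a set $C$ depends on the sets against which it is
cancelled. Against arbitrary sets it is the condition of Durea and Stamate.
Against the sets with recession cone $K$ it is quasi $K$-boundedness, and against
the dually $K$-bounded sets it is the approximation property in Theorem
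\ref{dual} (iii). All three conditions are necessary and sufficient in every
normed vector space.

In Theorem \ref{main}, separability is used only to ensure that every exact
$K$-gauge majorizes a quasi-unit. Remark \ref{nonsep} shows that the linear
criterion can fail when there are no quasi-units. We do not know whether it holds
in every nonseparable space in which $\UK$ is nonempty.

\end{document}
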